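\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Coherence for\\ Bayesian Phase I Cancer Trial Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Bartroff11} gave a criterion for the coherence of Phase~I designs that
minimize a posterior expected loss. We prove it in a few lines, by comparing the
likelihood of the last outcome with a constant, for every model in which toxicity
is non-increasing in the maximum tolerated dose. The proof uses no derivatives or
double integrals, and needs neither a convex loss nor an interval of doses. The
original proof also relies on this ordering of the model. The two-parameter
logistic model does not have it, and an example shows that the criterion, read
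literally, is false there. For that model the same comparison determines exactly
which convex losses always give coherent designs. They include every convex loss
that is smallest at the maximum tolerated dose.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Phase~I cancer trial searches for the \textit{maximum tolerated dose} (MTD), at
which a prescribed fraction~$p$ of patients suffer a \textit{dose limiting
toxicity} (DLT). Bayesian designs carry out the search by treating each patient at
a current estimate of the MTD. The best known are the ``continual reassessment
method'' (CRM) of \citet{OQuigley90} and ``escalation with overdose control''
(EWOC), due to \citet{Babb98}. \citet{Cheung05} called a design ``coherent'' if it
never raises the dose directly after a DLT and never lowers it directly after a
patient without DLT, and established this property for the one-parameter CRM.
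\citet{Tighiouart10} established it for EWOC in a one-parameter model, by writing
the change in the posterior distribution function as a double integral.
\citet{Tighiouart12} considered ordinal toxicity grades, and \citet{Wheeler18}
examined how coherence is lost when the feasibility bound of EWOC is raised during
the trial. \citet[][Theorem~1]{Bartroff11} gave a criterion for general loss
functions. Their proof differentiates the posterior risk and determines the sign
of the derivative by symmetrizing a double integral.

In this paper we replace these calculations by one pointwise inequality. Comparing
a likelihood ratio with a constant is an old device. It underlies the
Neyman--Pearson lemma and the monotone decision theory of \citet{Karlin56}, which
was developed further by \citet{Athey02} and \citet{Quah09}. Our
Lemma~\ref{lem:pair}, stated in Section~\ref{sec:framework}, is a form of this
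device that requires no ordering of the parameter space.
Section~\ref{sec:ordered} obtains the Bartroff--Lai criterion from it.
Section~\ref{sec:2PL} shows that the criterion has to be corrected when the
dose-toxicity curves can cross, and obtains the correction from the same lemma.
The proofs use no result from the papers cited above.

\section{Posterior Distributions, Loss Functions and Dose Changes}
\label{sec:framework}

Let $F_\theta(x)\in(0,1)$ be the probability of DLT at dose~$x$, assumed
nondecreasing in~$x$, and let the MTD $\eta$ satisfy $F_\theta(\eta)=p$. We write
$\eta'$ for the MTD under a second parameter value~$\theta'$. The two-parameter
logistic model can be written as
\begin{equation}\label{eq:2PL}
\frac{F_\theta(x)}{1-F_\theta(x)}=\frac{p}{1-p}\,e^{\beta(x-\eta)},
\qquad \theta=(\eta,\beta),\quad \beta>0.
\end{equation}
The $n$th patient receives dose $x_n$ and has outcome $y_n$, equal to $1$ for a
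DLT and $0$ otherwise. Let $\Pi_0$ be the prior and $\Pi_n$ the posterior after
$n$ patients. A loss function $\ell$ defines the design
\begin{equation}\label{eq:design}
x_n=\arg\min_x E_{\Pi_{n-1}}\ell(\eta,x),
\end{equation}
where, as the notation presupposes, the expectations are finite and the minima are
attained. The loss $(x-\eta)^2$ gives CRM in its posterior-mean form, and
$\omega(\eta-x)^++(1-\omega)(x-\eta)^+$ gives EWOC with feasibility
bound~$\omega$. If there are several minimizers, the choice is made by a fixed
ranking of the doses, for instance by always taking the lowest. Some convention of
this kind is needed, since every dose sequence minimizes a constant loss.
Coherence means that $x_{n+1}>x_n$ implies $y_n=0$, and $x_{n+1}<x_n$ implies
$y_n=1$.

Suppose that the dose changes from $x=x_n$ to $x'=x_{n+1}\ne x$. Write $E$ for
$E_{\Pi_{n-1}}$ and put
\begin{equation}\label{eq:Dw}
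D(\theta)=\ell(\eta,x')-\ell(\eta,x),\qquad
w(\theta)=\begin{cases}F_\theta(x)&\mbox{if $y_n=1$,}\\
1-F_\theta(x)&\mbox{if $y_n=0$.}\end{cases}
\end{equation}
By Bayes' rule, $E_{\Pi_n}D=E(wD)/Ew$. Since $x$ is optimal before $y_n$ is seen
and $x'$ is optimal afterwards,
\begin{equation}\label{eq:switch}
ED\ge 0\ge E(wD),\quad\mbox{with at least one inequality strict.}
\end{equation}
Indeed, two equalities would make both doses optimal at both stages, and a fixed
ranking cannot prefer each of them to the other.

\begin{lemma}\label{lem:pair}
Let $D$ be any integrable function of $\theta$, and let $0<w\le 1$. If
(\ref{eq:switch}) holds, then there are $\theta$ and $\theta'$ such that
$D(\theta)>0>D(\theta')$ and $w(\theta)<w(\theta')$.
\end{lemma}

In words, the dose can move only if the last outcome was more likely under some
parameter value favoring the new dose than under some value favoring the old one.

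\section{Conditions for Coherence}\label{sec:coh}

Theorem~1 of \citet{Bartroff11} asserts that the design (\ref{eq:design}) is
coherent under two conditions:
\begin{itemize}
\item[(A)] the doses form a bounded interval, on which each $\ell(\eta,\cdot)$ is
convex;
\item[(B)] whenever $u>v$, the function $\eta\mapsto\ell(\eta,u)-\ell(\eta,v)$ is
non-increasing.
\end{itemize}
The property of the model on which their proof rests, and by which their Section~5
describes its scope, is that toxicity is non-increasing in the MTD:
\begin{equation}\label{eq:ordered}
\eta<\eta'\quad\mbox{implies}\quad F_\theta(x)\ge F_{\theta'}(x)
\quad\mbox{for every dose $x$.}
\end{equation}
We treat these models first, and then the model (\ref{eq:2PL}) with both
parameters unknown.

\subsection{Models Ordered by the MTD}\label{sec:ordered}

The following theorem, proved in the Appendix, is the Bartroff--Lai criterion with
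condition~(A) removed.

\begin{theorem}\label{thm:ordered}
If the model satisfies (\ref{eq:ordered}) and the loss satisfies (B), then the
design (\ref{eq:design}) is coherent for every prior and every set of real doses.
\end{theorem}

The CRM and EWOC losses satisfy (B). Property (\ref{eq:ordered}) holds for the
power model $F_\theta(x)=\{(1+\tanh x)/2\}^\theta$, and for (\ref{eq:2PL}) when
the slope $\beta$ is known. Since the dose set is arbitrary, the theorem also
covers trials with finitely many dose levels.

\subsection{The Two-Parameter Logistic Model}\label{sec:2PL}

\citet{Bartroff11} state their criterion in the setting of (\ref{eq:2PL}) with
$\beta$ unknown. The last step of their proof checks that $F_\theta(x)$ decreases
in $\eta$ for fixed~$\beta$. The inequality that this step is meant to justify,
numbered (19) in the arXiv version, compares parameter values whose slopes may
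differ. Such curves cross, so (\ref{eq:ordered}) can fail, and the conclusion can
fail with it.

\bigskip

\textit{Example 1: Dosing at half the estimated MTD.} Take $p=1/3$, the dose
interval $[0,6]$ and $\ell(\eta,x)=(x-\eta/2)^2$. Condition (A) holds, and so does
(B) because $\ell(\eta,u)-\ell(\eta,v)=u^2-v^2-\eta(u-v)$. Let the prior give
probability $1/2$ to each of
$$(\eta,\beta)=(3,\ \log 7)\quad\mbox{and}\quad(\eta,\beta)=(5,\ \tfrac13\log 2).$$
Then $x_1=E_{\Pi_0}(\eta)/2=2$, where the two DLT probabilities are $1/15$ and
$1/5$. After a DLT the posterior probabilities are $1/4$ and $3/4$, so
$x_2=9/4>x_1$ and the design is incoherent. By continuity it remains so if each
atom of the prior is spread over a small neighborhood.

\bigskip

Thus no proof can establish the criterion for (\ref{eq:2PL}) under (A) and (B)
alone. To state the right condition, let $\ell_x$ denote a one-sided derivative of
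$\ell$ in the dose. We require
\begin{equation}\label{eq:C}
\infty>\ell_x(\eta,x)>0>\ell_x(\eta',x)>-\infty
\quad\mbox{implies}\quad \eta\le x\le\eta',
\end{equation}
both when $\ell_x$ is the right derivative and when it is the left derivative.

\begin{theorem}\label{thm:2PL}
Assume (A). If (\ref{eq:C}) holds, then the design (\ref{eq:design}) is coherent
for every model in Section~\ref{sec:framework} and every prior. If (\ref{eq:C})
fails, then in the model (\ref{eq:2PL}) the design is incoherent for some
two-point prior and some ranking of the doses.
\end{theorem}

A convex loss that is smallest at $x=\eta$ can have positive slope only at
$x\ge\eta$ and negative slope only at $x\le\eta$, so it satisfies (\ref{eq:C}).
In particular, CRM and EWOC are coherent in the two-parameter logistic model, as
\citet{Bartroff11} asserted.

\section{Conclusion and Discussion}\label{sec:conc}

In this paper we derive coherence by comparing just two doses, the current one and
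the next. For models ordered by the MTD, this proves the Bartroff--Lai criterion
under weaker assumptions. It removes from the proof the one-sided derivatives,
their interchange with the expectation, the first-order conditions, the boundary
case and the symmetrized double integral, and it treats escalation and
de-escalation together. Theorem~\ref{thm:ordered} is closely related to the
monotonicity results for Bayes decisions cited in Section~\ref{sec:intro}, but its
proof needs no covariance inequality or stochastic ordering of posteriors.

For the two-parameter logistic model the literal criterion is false, and
Theorem~\ref{thm:2PL} proves it for every loss for which it holds under all priors
and rankings. We have not found Example~1 or this characterization in the
literature. A loss that violates (\ref{eq:C}) may still give a coherent design
under a particular prior, and we do not study that question here.

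\section*{Appendix}

\textit{Proof of Lemma~\ref{lem:pair}.} The function $D$ is negative somewhere,
since otherwise $E(wD)\le0$ would force $D=0$ almost surely, contrary to
(\ref{eq:switch}). Let $c=\sup\{w(\theta'):D(\theta')<0\}$, so that $0<c\le1$.
If the required pair did not exist, we would have $w\ge c$ where $D>0$, as well as
$w\le c$ where $D<0$. Then $wD\ge cD$ everywhere, and
$$0\ge E(wD)\ge c\,ED\ge 0.$$
Both expectations would vanish, contrary to (\ref{eq:switch}). \hfill$\square$

\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:ordered}.} Let the dose change from $x$
to $x'$, and take $\theta,\theta'$ from Lemma~\ref{lem:pair}, so that
$D(\theta)>D(\theta')$ and $w(\theta)<w(\theta')$. If $x'>x$, then (B) gives
$\eta<\eta'$. Hence $F_\theta(x)\ge F_{\theta'}(x)$ by (\ref{eq:ordered}), and
(\ref{eq:Dw}) forces $y_n=0$. If $x'<x$, then (B) gives $\eta>\eta'$. Hence
$F_\theta(x)\le F_{\theta'}(x)$, and (\ref{eq:Dw}) forces $y_n=1$.
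\hfill$\square$

\bigskip

\noindent\textit{Remark:} When the minimizers in (\ref{eq:design}) are unique,
both inequalities in (\ref{eq:switch}) are strict and the proof of the lemma needs
only $w\ge0$ and $c\ge0$. Theorem~\ref{thm:ordered} then also allows $F_\theta(x)$
to equal $0$ or~$1$, provided the posterior is defined.

\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:2PL}.} Assume (\ref{eq:C}), and let the
dose change from $x$ to $x'$. By convexity, as $t$ decreases from $1$ to $0$ the
quotient
$$\{\ell(\eta,x+t(x'-x))-\ell(\eta,x)\}/t$$
decreases from $D$ to $g=(x'-x)\ell_x(\eta,x)$, with the derivative taken on the
side of~$x'$. Each quotient has nonnegative mean because $x$ is optimal, so
monotone convergence shows that $g$ is integrable and
$$Eg\ge0\ge E(wD)\ge E(wg).$$
If $Eg=E(wg)=0$, then $E\{w(D-g)\}=0$, so $D=g$ almost surely, contrary to
(\ref{eq:switch}). We may therefore apply Lemma~\ref{lem:pair} to $g$, after
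discarding the null set on which $g$ is infinite. This gives
$g(\theta)>0>g(\theta')$ and $w(\theta)<w(\theta')$. If $x'>x$, then (\ref{eq:C})
yields $\eta\le x\le\eta'$, so $F_\theta(x)\ge p\ge F_{\theta'}(x)$ and $y_n=0$.
If $x'<x$, it yields $\eta'\le x\le\eta$, so $F_\theta(x)\le p\le F_{\theta'}(x)$
and $y_n=1$.

For the converse, suppose that $a=\ell_x(\eta,x)$ and $b=-\ell_x(\eta',x)$ are
finite and positive, while $x<\eta$ or $x>\eta'$. Taking $\beta$ large in the
first case and $\beta'$ large in the second, we can choose $\theta=(\eta,\beta)$
and $\theta'=(\eta',\beta')$ in (\ref{eq:2PL}) with $F_\theta(x)<F_{\theta'}(x)$.
Give them prior masses proportional to $b$ and $a$, respectively. The prior risk
is convex and has a one-sided derivative equal to $0$ at~$x$, so $x$ minimizes it.
Rank $x$ first, so that $x_1=x$. The same one-sided derivative of the posterior
risk is a positive multiple of $w(\theta)-w(\theta')$, which is negative if
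$y_1=1$ and positive if $y_1=0$. If $\ell_x$ is the right derivative, convexity
now gives $x_2>x_1$ when $y_1=1$. If it is the left derivative, convexity gives
$x_2<x_1$ when $y_1=0$. In either case the design is incoherent. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Athey(2002)]{Athey02}
Athey, S. (2002). Monotone comparative statics under uncertainty.
{\em Quarterly Journal of Economics} {\bf 117,} 187--223.

\bibitem[Babb, Rogatko and Zacks(1998)]{Babb98}
Babb, J., Rogatko, A., and Zacks, S. (1998). Cancer phase I clinical trials:
Efficient dose escalation with overdose control.
{\em Statistics in Medicine} {\bf 17,} 1103--1120.

\bibitem[Bartroff and Lai(2011)]{Bartroff11}
Bartroff, J. and Lai, T.~L. (2011). Incorporating individual and collective ethics
into phase I cancer trial designs. {\em Biometrics} {\bf 67,} 596--603.
arXiv:1108.1223.

\bibitem[Cheung(2005)]{Cheung05}
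Cheung, Y.~K. (2005). Coherence principles in dose-finding studies.
{\em Biometrika} {\bf 92,} 863--873.

\bibitem[Karlin and Rubin(1956)]{Karlin56}
Karlin, S. and Rubin, H. (1956). The theory of decision procedures for
distributions with monotone likelihood ratio.
{\em Annals of Mathematical Statistics} {\bf 27,} 272--299.

\bibitem[O'Quigley, Pepe and Fisher(1990)]{OQuigley90}
O'Quigley, J., Pepe, M., and Fisher, L. (1990). Continual reassessment method: A
practical design for phase I clinical trials in cancer.
{\em Biometrics} {\bf 46,} 33--48.

\bibitem[Quah and Strulovici(2009)]{Quah09}
Quah, J.~K.-H. and Strulovici, B. (2009). Comparative statics, informativeness,
and the interval dominance order. {\em Econometrica} {\bf 77,} 1949--1992.

\bibitem[Tighiouart, Cook-Wiens and Rogatko(2012)]{Tighiouart12}
Tighiouart, M., Cook-Wiens, G., and Rogatko, A. (2012). Escalation with overdose
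control using ordinal toxicity grades for cancer phase I clinical trials.
{\em Journal of Probability and Statistics} {\bf 2012,} Article 317634.

\bibitem[Tighiouart and Rogatko(2010)]{Tighiouart10}
Tighiouart, M. and Rogatko, A. (2010). Dose finding with escalation with overdose
control (EWOC) in cancer clinical trials.
{\em Statistical Science} {\bf 25,} 217--226.

\bibitem[Wheeler(2018)]{Wheeler18}
Wheeler, G.~M. (2018). Incoherent dose-escalation in phase I trials using the
escalation with overdose control approach.
{\em Statistical Papers} {\bf 59,} 801--811.

\end{thebibliography}

\end{document}
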